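\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{A Simple Sampling Algorithm for the Minimum Submodular Cost Partial Multi-Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the bicriteria approximation theorem of Shi, Zhang and Du for \emph{minimum submodular cost partial multi-cover} (SCPMC).

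In SCPMC, an element $e$ earns its profit once $r_e$ sets containing it have been chosen, and a $q$-fraction of the total profit must be earned at minimum submodular cost. For monotone costs and bounded $r_e$, their theorem says that a $(q-\varepsilon)$-fraction can be earned at $O(b/\varepsilon)$ times the optimal cost with high probability. Here $b=\max_e\binom{f}{r_e}$, and no element lies in more than $f$ sets. Their algorithm solves a convex program by the ellipsoid method and rounds the solution.

We show that no program has to be solved. It is enough to draw sets one at a time, with probability proportional to a share of the uncovered profit divided by the marginal cost. The analysis uses only the definition of submodularity, linearity of expectation and Markov's inequality. It allows arbitrary requirements $r_e$ and gives expected ratio $d/\varepsilon$, where $d\le\min\{b,f\}$. The expected cost is also at most $b/\varepsilon$ times the value of the convex program.
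\end{abstract}

\section{Introduction}

In \emph{Set Cover} one looks for a cheapest family of sets whose union contains every element. Three modifications of this model are common. In \emph{partial cover}, some elements may be abandoned. In \emph{multi-cover}, an element counts as covered only if it lies in a prescribed number of chosen sets. With a \emph{submodular cost}, a set may become cheaper after others have been bought.

The \emph{minimum submodular cost partial multi-cover} problem (SCPMC), introduced by Shi, Zhang and Du \cite{SZD}, makes all three modifications at once. Our purpose is to prove their approximation theorem by a short argument from first principles.

\subsection{Related Work}

Let $f$ be the largest number of sets through one element. For full cover with linear costs, Hochbaum \cite{Hochbaum} obtained ratio $f$ by LP rounding. Pitt \cite{Pitt} found a randomized $2$-approximation for weighted vertex cover, which takes an uncovered edge and picks an endpoint with probability inversely proportional to its cost.

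For submodular costs, ratio $f$ was obtained by Iwata and Nagano \cite{IN}, and, in the monotone case, by Koufogiannakis and Young \cite{KY}. Section 4 of \cite{KY} extends Pitt's rule to submodular costs and general covering constraints. There, every constraint has to be satisfied.

For partial cover with linear costs, Bar-Yehuda \cite{BY} obtained ratio $f$ by a local ratio argument in which each set is weighted by its truncated degree. Skowron and Faliszewski \cite{SF} gave a randomized parameterized scheme for minimizing the number of uncovered elements when $f$ is bounded. For partial multi-cover with linear costs and $n$ elements, Shi \emph{et al.} \cite{PSMC} gave a greedy algorithm that reaches $1-\varepsilon$ of the target with ratio $O(r_{\max}\log^2 n/\varepsilon)$. Its steps use a linear program and a Steiner network algorithm.

For SCPMC, the algorithm of \cite{SZD} introduces a variable for each way of covering an element $e$ by $r_e$ sets. It minimizes a Lov\'asz extension \cite{Lovasz} in these variables and rounds in two stages. If the requirements are bounded, it reaches a $(q-\varepsilon)$-fraction of the profit with ratio $O(b/\varepsilon)$, where $b=\max_e\binom f{r_e}$. A later version \cite{SRZD} obtains ratio $b/\varepsilon$ deterministically, in our parametrization and without monotonicity, still for bounded requirements.\footnote{The result of \cite{SRZD} is quoted from memory. Nothing below depends on it.}

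The simplest earlier route we know is to solve the same program and keep the variables of value at least $\varepsilon/b$. That rounding is easy, but the route still needs the submodularity of the cost in the new variables, the convexity of its Lov\'asz extension, and a polynomial-time solver for the convex program.

\subsection{Our Contribution}

We give an algorithm that needs none of these three ingredients. It consists of one loop, has no parameter to tune, and accesses the cost only through marginal values. Its proof is the following comparison. While the current solution is $\varepsilon$ short of the target, an optimal solution holds an $\varepsilon/d$ share of a certain weight on the sets, where $d\le\min\{b,f\}$. We sample so that the expected spending on each set is proportional to its weight. By submodularity, the total spending on sets of the optimal solution is at most its cost. So the expected ratio is $d/\varepsilon$.

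Theorem \ref{thm:main} thus contains the main theorem of \cite{SZD}, with no bound on the requirements. The improvement from $b$ to $d$ can be large: if $r_e=f/2$ for all $e$, then $b$ is exponential in $f$ while $d\le f$. Since \cite{SZD} measures the cost against the value of a convex program, we prove that form of the bound too (Theorem \ref{thm:cp}). Our algorithm is randomized, like that of \cite{SZD} and unlike that of \cite{SRZD}.

The individual ideas have been used before. Sampling inversely to cost and charging the optimal solution is Pitt's method, and \cite{KY} applies it to submodular costs. Weighting sets by uncovered elements follows \cite{BY}. The observation that an optimal solution covers a substantial part of what a poor solution misses is used in \cite{SF,PSMC}. Lemma \ref{lem:price} is the standard property of greedy vectors of a polymatroid \cite{Edmonds}. What we add is their combination, in which all uncovered elements contribute to a single distribution. We have not found it in the literature.

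Section 2 fixes the notation. Section 3 presents and analyzes the algorithm. Section 4 treats non-monotone costs, and Section 5 concludes.

\section{Preliminaries}

\begin{definition}[submodular function]
For a function $\rho_0\colon 2^{\cS}\to\mathbb R$, write $\rho_0(S\mid\cF)=\rho_0(\cF\cup\{S\})-\rho_0(\cF)$ for the \emph{marginal cost} of $S$. The function is \emph{monotone} if all marginal costs are nonnegative, and \emph{submodular} if
\[
\rho_0(S\mid\cF)\le\rho_0(S\mid\cG)\qquad\text{whenever }\cG\subseteq\cF\subseteq\cS\setminus\{S\}.
\]
\end{definition}

\begin{definition}[SCPMC]
We are given a finite set $E$, a collection $\cS$ of $m$ subsets of $E$, and a number $q\in(0,1]$. Each $e\in E$ has an integer requirement $r_e\ge1$ and a profit $p_e>0$. A nonnegative monotone submodular cost $\rho_0\colon2^{\cS}\to\mathbb R$ is given by a value oracle. For $\cF\subseteq\cS$, let $\cC(\cF)$ consist of the elements $e$ that lie in at least $r_e$ members of $\cF$; these are \emph{fully covered} by $\cF$. Put $P=\sum_{e\in E}p_e$. We call $\cF$ \emph{feasible} if $p(\cC(\cF))\ge qP$. The task is to find a feasible collection of least cost, and this cost is denoted by $opt$.
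\end{definition}

For any vector $v$ we write $v(X)$ for the sum of its entries over $X$. Let $f_e$ be the number of sets containing $e$, and put
\[
f=\max_e f_e,\qquad b=\max_e\binom f{r_e},\qquad d_e=f_e-r_e+1,\qquad d=\max_e d_e .
\]

We assume throughout that a feasible collection exists and that $0<\varepsilon<q$. Then $1\le d\le f$. Also $d\le b$, because $\binom{f_e}{r_e}\ge f_e-r_e+1$ when $r_e\le f_e$.

In Section 3 we assume $\rho_0(\emptyset)=0$, which loses nothing. Indeed, lowering $\rho_0(\emptyset)$ to $0$ only raises the marginal costs $\rho_0(S\mid\emptyset)$, so the function stays monotone and submodular, and every collection that earns positive profit keeps its cost. Drawing from an explicitly listed distribution is counted as one step.

\section{Approximation Algorithm for SCPMC}

The first rule one would try is to buy the set with the best ratio of new profit to marginal cost. It fails even when $f=1$.

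\begin{example}\label{ex:greedy}
Take $2n$ elements with unit profits and requirements, and let $\cS$ consist of the singletons, $n$ red and $n$ blue. Each blue set costs $1$, and any nonempty family of red sets costs $2$ in total. Let $q=1/2$ and $\varepsilon=1/4$. The red sets are feasible, so $opt\le2$. The greedy rule always prefers a blue set, and pays at least $n/2$ to reach profit $(q-\varepsilon)P$.
\end{example}

Suppose that we instead choose a set at random, with probability proportional to that ratio. In the example, each step then picks a red set with probability at least $1/3$, after which the other red sets are free. We follow this idea in general.

\subsection{Weights on the Sets}

Let $\cF$ be the collection chosen so far. Call $e$ \emph{open} if $e\notin\cC(\cF)$ and $r_e\le f_e$. An open element lies in at most $r_e-1$ members of $\cF$, and hence in at least $d_e$ members of $\cS\setminus\cF$. Let $\cT_e$ consist of the first $d_e$ of the latter, in some fixed order on $\cS$. Only $r_e-1$ of the sets containing $e$ lie outside $\cT_e$, so
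\begin{equation}\label{eq:hit}
\text{every collection that fully covers $e$ contains a member of $\cT_e$.}
\end{equation}
Each open element divides its profit equally among the members of $\cT_e$. This defines the \emph{weight}
\[
w_{\cF}(S)=\sum_{e\text{ open}:\ S\in\cT_e}\frac{p_e}{d_e}\qquad(S\in\cS).
\]
Note that $w_{\cF}$ vanishes on $\cF$ and that $w_{\cF}(\cS)\le P$.

\begin{lemma}\label{lem:weight}
If $p(\cC(\cF))<(q-\varepsilon)P$ and $\cO$ is feasible, then
\[
w_{\cF}(\cO)\ \ge\ \frac{\varepsilon P}{d}\ \ge\ \frac{\varepsilon}{d}\,w_{\cF}(\cS).
\]
\end{lemma}
\begin{proof}
The elements of $\cC(\cO)\setminus\cC(\cF)$ are open, and their total profit is at least $qP-(q-\varepsilon)P=\varepsilon P$. By \eqref{eq:hit}, each such element $e$ contributes at least $p_e/d$ to $w_{\cF}(\cO)$.
\end{proof}

\subsection{Sampling Algorithm}

\begin{algorithm}[ht]
\caption{Sampling algorithm for SCPMC}\label{alg}
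\textbf{Input:} An SCPMC instance and a number $\varepsilon\in(0,q)$.

\textbf{Output:} A collection $\cS'$ with $p(\cC(\cS'))\ge(q-\varepsilon)P$.
\begin{algorithmic}[1]
\STATE $\cF\leftarrow\emptyset$.
\WHILE{$p(\cC(\cF))<(q-\varepsilon)P$}
\STATE If some $S\notin\cF$ has $\rho_0(S\mid\cF)=0$, select the first such $S$.
\STATE Otherwise select one $S\notin\cF$ at random, with probability $\lambda_{\cF}\,w_{\cF}(S)/\rho_0(S\mid\cF)$, where $\lambda_{\cF}$ is the normalizing constant.
\STATE $\cF\leftarrow\cF\cup\{S\}$.
\ENDWHILE
\STATE Output $\cS'\leftarrow\cF$.
\end{algorithmic}
\end{algorithm}

By Lemma \ref{lem:weight}, some set outside $\cF$ has positive weight in every iteration of Algorithm \ref{alg}, so Line 4 is well defined. Each iteration adds a new set. Hence there are at most $m$ iterations, and the algorithm makes $O(m^2)$ oracle calls and $O(m^2|E|)$ other steps, whatever $\varepsilon$ and the $r_e$ are. The profit guarantee is the stopping condition, so only the cost has to be estimated.

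\subsection{Approximation Analysis}

Define the \emph{price} $c(S)$ to be the marginal cost of $S$ at the moment it is selected, and $c(S)=0$ if $S$ is never selected. Let $\bar c(S)=\mathbb E[c(S)]$.

\begin{lemma}\label{lem:price}
We have $\bar c(\cS)=\mathbb E[\rho_0(\cS')]$, and $\bar c(\cO)\le\rho_0(\cO)$ for every $\cO\subseteq\cS$.
\end{lemma}
\begin{proof}
In any run, the prices telescope to $c(\cS)=\rho_0(\cS')$. Let $S_1,\dots,S_k$ be the selected members of $\cO$, in order of selection. When $S_j$ is selected, $\cF$ contains $S_1,\dots,S_{j-1}$. By submodularity and then monotonicity,
\[
c(\cO)\le\sum_{j=1}^k\rho_0(S_j\mid\{S_1,\dots,S_{j-1}\})=\rho_0(\{S_1,\dots,S_k\})\le\rho_0(\cO).
\]
Now take expectations.
\end{proof}

\begin{lemma}\label{lem:comb}
The vector $\bar c$ is a nonnegative linear combination of the vectors $w_{\cF}$ with $p(\cC(\cF))<(q-\varepsilon)P$.
\end{lemma}
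\begin{proof}
Let $\pi_{\cF}$ be the probability that Line 4 is executed with current collection $\cF$. This happens at most once in a run. Given that it happens, the expected price paid for a set $S\notin\cF$ in this iteration is
\[
\frac{\lambda_{\cF}\,w_{\cF}(S)}{\rho_0(S\mid\cF)}\cdot\rho_0(S\mid\cF)=\lambda_{\cF}\,w_{\cF}(S).
\]
For $S\in\cF$, both the payment and the weight are $0$. Nothing is paid in Line 3. Therefore $\bar c=\sum_{\cF:\,\pi_{\cF}>0}\pi_{\cF}\lambda_{\cF}w_{\cF}$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg} runs in polynomial time, always outputs a collection $\cS'$ with $p(\cC(\cS'))\ge(q-\varepsilon)P$, and satisfies
\[
\mathbb E[\rho_0(\cS')]\le\frac d\varepsilon\,opt\le\frac b\varepsilon\,opt .
\]
With probability at least $1-2^{-k}$, the cheapest output of $k$ independent runs costs at most $(2d/\varepsilon)\,opt$.
\end{theorem}
\begin{proof}
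Let $\cO$ be an optimal solution. By Lemma \ref{lem:weight}, the inequality $v(\cS)\le(d/\varepsilon)\,v(\cO)$ holds for each vector $v=w_{\cF}$ in Lemma \ref{lem:comb}. It therefore holds for $v=\bar c$. By Lemma \ref{lem:price},
\[
\mathbb E[\rho_0(\cS')]=\bar c(\cS)\le\frac d\varepsilon\,\bar c(\cO)\le\frac d\varepsilon\,\rho_0(\cO)=\frac d\varepsilon\,opt .
\]
By Markov's inequality, one run exceeds twice its expected cost with probability at most $1/2$. So all $k$ runs do so with probability at most $2^{-k}$.
\end{proof}

\subsection{Comparison with the Convex Relaxation}

The approximation theorem is now proved. We next show that the same algorithm also meets the benchmark used in \cite{SZD}, although it never computes that benchmark.

Let $\Omega_e$ be the family of all collections of exactly $r_e$ sets containing $e$, so that $|\Omega_e|\le b$, and let $\Omega=\bigcup_e\Omega_e$. For $x\in\mathbb R_{\ge0}^{\Omega}$ put
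\[
\hat\rho(x)=\int_0^\infty\rho_0(\cO_\theta)\,\mathrm d\theta,\qquad\text{where }\ \cO_\theta=\bigcup_{\cA\in\Omega:\ x_{\cA}\ge\theta}\cA .
\]
This is the Lov\'asz extension of $\Omega'\mapsto\rho_0(\bigcup_{\cA\in\Omega'}\cA)$, but we use only the formula. The benchmark $opt_{cp}$ is the minimum of $\hat\rho(x)$ over $x\ge0$ and $y\in[0,1]^E$ subject to
\begin{equation}\label{eq:cp}
\sum_{e\in E}p_ey_e\ge qP,\qquad\sum_{\cA\in\Omega_e}x_{\cA}\ge y_e\quad(e\in E).
\end{equation}

\begin{theorem}\label{thm:cp}
Algorithm \ref{alg} satisfies $\mathbb E[\rho_0(\cS')]\le(b/\varepsilon)\,opt_{cp}$. With probability at least $1-2^{-k}$, the cheapest output of $k$ independent runs costs at most $(2b/\varepsilon)\,opt_{cp}$.
\end{theorem}
\begin{proof}
Let $(x,y)$ be an optimal solution of \eqref{eq:cp}. Put $z_S=\max\{x_{\cA}:S\in\cA\in\Omega\}$, with $\max\emptyset=0$. Then $\cO_\theta=\{S:z_S\ge\theta\}$ for $\theta>0$, and Lemma \ref{lem:price} gives
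\begin{equation}\label{eq:level}
\sum_Sz_S\,\bar c(S)=\int_0^\infty\bar c(\cO_\theta)\,\mathrm d\theta\le\hat\rho(x)=opt_{cp}.
\end{equation}

Fix $\cF$ with $p(\cC(\cF))<(q-\varepsilon)P$, and let $e$ be open. Choose $\cA$ uniformly from $\Omega_e$, and then choose $S$ uniformly from $\cA\cap\cT_e$, which is nonempty by \eqref{eq:hit}. Permuting the members of $\cT_e$ preserves $\Omega_e$, so $S$ is uniform on $\cT_e$. Taking expectations in $z_S\ge x_{\cA}$ yields
\[
\frac1{d_e}\sum_{S\in\cT_e}z_S\ \ge\ \frac1{|\Omega_e|}\sum_{\cA\in\Omega_e}x_{\cA}\ \ge\ \frac{y_e}b .
\]
Multiply by $p_e$ and sum over the open elements. Since $y\le1$, and $y_e=0$ whenever $r_e>f_e$, we obtain
\[
\sum_Sz_S\,w_{\cF}(S)\ \ge\ \frac1b\sum_{e\text{ open}}p_ey_e\ \ge\ \frac{qP-p(\cC(\cF))}b\ \ge\ \frac\varepsilon b\,w_{\cF}(\cS).
\]
By Lemma \ref{lem:comb}, it follows that $\sum_Sz_S\,\bar c(S)\ge(\varepsilon/b)\,\bar c(\cS)=(\varepsilon/b)\,\mathbb E[\rho_0(\cS')]$. Together with \eqref{eq:level} this proves the first claim. The second follows from Markov's inequality as before.
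\end{proof}

\begin{remark}
Theorem 3.11 of \cite{SZD} is worded in terms of a feasible solution of cost $O(b)\,opt_{cp}$. Its algorithm, its proof and the abstract of that paper give profit $(q-\varepsilon)P$ and ratio $O(b/\varepsilon)$, which is the statement proved here. This is the only possible reading. Let $2\varepsilon<q<1$, and take two elements with requirement $1$ and profits $q-2\varepsilon$ and $1-q+2\varepsilon$. Let $\cS$ consist of the two singletons, with linear costs $0$ and $1$ respectively. Then $b=1$, and every collection of profit at least $q-\varepsilon$ costs $1$. Giving the two singletons the values $1$ and $2\varepsilon/(1-q+2\varepsilon)$ in \eqref{eq:cp} shows that $opt_{cp}\le2\varepsilon/(1-q)$. So for fixed $q$ the factor $1/\varepsilon$ is necessary, and, letting $\varepsilon\to0$, no bound $O(b)\,opt_{cp}$ can hold for exactly feasible solutions.
\end{remark}

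\section{Approximation Algorithm for Non-Monotone Costs}

For $r\equiv1$, it is also shown in \cite{SZD} that ratio $O(f/\varepsilon)$ is attainable without monotonicity, by means of the monotone closure used in \cite{IN}. The same device extends Theorem \ref{thm:main} for all requirements. In this section only, we use an outside result: a minimizer of a submodular function given by a value oracle can be found in polynomial time \cite{Schrijver}.

Let $\rho_0$ be nonnegative and submodular, and put
\[
\gamma(\cF)=\min\{\rho_0(\cG):\cF\subseteq\cG\subseteq\cS\}.
\]
The value $\gamma(\cF)$ and a collection $\cF^+$ attaining it are found by minimizing the submodular function $\mathcal H\mapsto\rho_0(\cF\cup\mathcal H)$ over $\mathcal H\subseteq\cS\setminus\cF$.

\begin{lemma}\label{lem:closure}
The function $\gamma$ is nonnegative, monotone and submodular, and $\gamma\le\rho_0$.
\end{lemma}
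\begin{proof}
Only submodularity needs an argument. We use its equivalent form in terms of unions and intersections:
\begin{align*}
\gamma(\cF)+\gamma(\cG)=\rho_0(\cF^+)+\rho_0(\cG^+)&\ge\rho_0(\cF^+\cup\cG^+)+\rho_0(\cF^+\cap\cG^+)\\
&\ge\gamma(\cF\cup\cG)+\gamma(\cF\cap\cG).\qedhere
\end{align*}
\end{proof}

\begin{theorem}
For any nonnegative submodular cost and any requirements, one can find in randomized polynomial time a collection that fully covers profit at least $(q-\varepsilon)P$ and has expected cost at most $(d/\varepsilon)\,opt$. After $k$ independent runs, the cheapest one costs at most $(2d/\varepsilon)\,opt$ with probability at least $1-2^{-k}$. For $r\equiv1$ we have $d=f$.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg} with cost $\gamma$, normalized as in Section 2, and return $(\cS')^+$. This collection contains $\cS'$, so it earns at least as much profit, and its cost is $\gamma(\cS')$. Since $\gamma\le\rho_0$, the optimum for $\gamma$ is at most $opt$. The claims follow from Lemma \ref{lem:closure} and Theorem \ref{thm:main}.
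\end{proof}

\section{Conclusion}

A single sampling rule gives the bicriteria approximation of \cite{SZD} for SCPMC, measured against either the integer optimum or the convex relaxation. It removes the assumption that the requirements are bounded, which was left as a question there, and it lowers the ratio against the integer optimum to $d/\varepsilon\le f/\varepsilon$.

Example \ref{ex:greedy} shows that the obvious deterministic form of the rule fails. Is there a deterministic algorithm with ratio $O(d/\varepsilon)$ that is equally simple and avoids submodular minimization for monotone costs?

\end{document}
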